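\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Sharp Exponents for Approximation of Energy Functionals by ReLU Networks of Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
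\maketitle

\begin{abstract}
We determine how fast ReLU networks with $m$ neurons, $L$ hidden layers and unrestricted weights approximate individual functionals such as $\int|\nabla v|^2$, $\int v^3$ and $\int\sin v$. The error is measured in $L^2$, and the Fourier coefficients of $v$ are independent and uniform on intervals that shrink like a sufficiently large power of the frequency. The best error has exact order $m^{-\min\{\beta-1/2,\,2L\}}$, where $\beta>1$ is an explicit decay exponent. When $\beta-1/2=2L$, our bounds differ by a power of $\log m$. The key step is a lower bound for strongly convex functions which yields the optimal network size simultaneously in dimension, depth and accuracy. It is obtained by counting the faces of the linear regions of a network, and the same argument strengthens the variance inequality of Rademacher and Vempala for polytopes.
\end{abstract}

\section{Introduction}

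Learning an energy, or the value of the solution of a PDE at a point, amounts to approximating a function of infinitely many variables. Yang and Xiang \cite{YX} expand the input as $v=\sum_jb_j\Phi_j$ with $|b_j|<1/2$, and expand the functional in a Fourier series in the variables $b_j$. This leads to Barron spectral spaces $\mathcal B_s$ of functionals. Their main theorem gives a network $f_m$ with one hidden layer of $m$ neurons and
\begin{equation}\label{eq:YX}
\|f-f_m\|_{\mathcal H_1}\le 4\sqrt5\,\|f\|_{\mathcal B_2}\,m^{-1/2},
\end{equation}
where $\mathcal H_1$ is a Sobolev-type space. Their motivating examples include
\begin{equation}\label{eq:list}
\int|\nabla v|^2\,dx,\qquad \sum_js_jb_j^3,\qquad \sum_js_jb_jb_{j+1},\qquad \int v^3\,dx,\qquad\int\sin v\,dx .
\end{equation}
They also suggest that additive structure and smoother inputs should allow smaller networks \cite[Secs.~4 and 6.1]{YX}. We ask how large this gain can be, and we find the optimal exponent for each functional in \eqref{eq:list} under power-law decay.

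Most known lower bounds concern the worst member of a class. In finite dimension, the rate $m^{-1/2}$ of Maurey and Barron \cite{Pisier,Barron} can be improved by a power that disappears as the dimension grows \cite{Makovoz,SX}. For classes of functionals of finite smoothness, worst-case rates are slower than every power \cite{MH,LS,Jiao}. Algebraic upper bounds are available for holomorphic functionals, with networks of growing depth \cite{SZ}. None of these results bounds the error of a prescribed functional from below.

For a prescribed smooth nonaffine function, $L$ hidden layers cannot give a rate better than $m^{-2L}$. Bounds of this kind are due to Yarotsky \cite{Yarotsky}, Liang and Srikant \cite{LiSr}, Safran and Shamir \cite{SS}, and Petersen and Voigtlaender \cite{PV}. They are proved by restricting the network to lines, so they use the curvature in one direction only. For instance, the $L^2$ bound of \cite{SS} for $|x|^2$ on $[0,1]^d$ does not grow with $d$. A functional is curved in infinitely many directions, and the dependence on $d$ becomes part of the exponent.

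\underline{\bf Error estimate by counting regions}.
One can use all directions by counting the linear regions of the network, as is done in the uniform norm in \cite{LSW}. For fixed $L$ and $m\ge d$ there are at most $(Cm/d)^{dL}$ regions. The volumes of the regions then force an $L^2$ error of order at least $(d/m)^{2L}$ for $|x|^2$. Volumes alone give no more, because the variance of $|x|^2$ on a ball of volume one is bounded in $d$. On the other hand, treating each coordinate separately gives the error $\sqrt d\,(d/m)^{2L}$. For functionals the relevant dimension is $d\asymp m$, so the missing factor $\sqrt d$ changes the exponent by $1/2$.

We show that this factor is necessary. A network has few faces of every dimension, and a subdivision with few faces cannot consist of cells that behave like balls. The closest earlier result is due to Rademacher and Vempala \cite[Theorem 6]{RV}. They proved that $\Var|X|^2\gtrsim d/\log d$ for $X$ uniform in a polytope of volume one whose radius and number of facets are polynomial in $d$. We use their idea of decomposing a polytope repeatedly into cones, gaining some variance at each step. Their recursion keeps track of the volumes of the faces. We instead keep track of the position of the random point, which allows $d/3$ steps and loses no logarithm.

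This work makes three contributions.

$\bullet$ For three families of functionals with a decay exponent $\beta>1$, which cover \eqref{eq:list}, the best $L^2$ error has order $m^{-\min\{\beta-1/2,2L\}}$, with a logarithmic gap only at $\beta=2L+1/2$. No method based on $m$ linear measurements does better than $m^{-(\beta-1/2)}$ (Theorem \ref{thm:main}). The exponent in \eqref{eq:YX} cannot be increased on the unit ball of any $\mathcal B_s$ (Corollary \ref{cor:barron}).

$\bullet$ We prove an $L^2$ lower bound for strongly convex functions on $[0,1]^d$ with absolute constants (Theorem \ref{thm:convex}). For $|x|^2$ it shows that, at small relative error, the coordinatewise construction has optimal size up to an absolute factor (Corollary \ref{cor:square}).

$\bullet$ We bound the variance of a piecewise strongly convex function from below by a face count (Theorem \ref{thm:faces}). This strengthens the inequality of \cite{RV} (Corollary \ref{cor:RV}).

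\section{Functionals and Networks on the Infinite Cube}

Let $b=(b_j)$ be a countable family of independent variables, uniform on $(-\frac12,\frac12)$, and put $\|f\|=(\E f(b)^2)^{1/2}$. This norm is equivalent to the $\mathcal H_0$ norm of \cite{YX} and is bounded by the $\mathcal H_1$ norm. A \emph{linear form} is $\ell(b)=\sum_jw_jb_j$ with $\sum_jw_j^2<\infty$. We call it \emph{normalized} if the sum is finite and $\sum_jw_j^2\le1$. For a polytope $P$, $|P|$ is its volume in its affine hull.

\begin{defi}[Networks and best errors]
A network has $L$ hidden layers of widths $m_1,\dots,m_L$. Each neuron applies $\ReLU(t)=\max\{t,0\}$ to an affine function of finitely many inputs and of the neurons in earlier layers. The output is an affine function of finitely many inputs and of all neurons. The weights are arbitrary, and the \emph{size} is $m_1+\dots+m_L$. We set
\[
E_{m,L}(f)=\inf_{N\text{ of size}\le m}\|f-N\|,\qquad
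E^{\rm lin}_m(f)=\inf_{h,\ell_1,\dots,\ell_m}\|f-h(\ell_1,\dots,\ell_m)\|,
\]
where the $\ell_i$ are linear forms and $h:\R^m\to\R$ is any Borel function.
\end{defi}

Connections that skip layers do not affect rates at fixed $L$. They can be removed with $2L(m+1)$ extra neurons, by carrying partial sums forward as $t=\ReLU(t)-\ReLU(-t)$. A network of size $m$ reads its input through $m+1$ linear forms, so
\begin{equation}\label{eq:lin}
E^{\rm lin}_{m+1}(f)\le E_{m,L}(f).
\end{equation}

For inputs on $(0,1)^D$ we use the orthonormal basis $\Phi_p(x)=\prod_{i=1}^D\varphi_{p_i}(x_i)$, $p\in\N_0^D$, where $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos\pi jt$. As in the examples of \cite{YX}, the coefficients range over shrinking intervals:
\begin{equation}\label{eq:v}
v=\sum_{p\in\N_0^D}\rho_pb_p\Phi_p,\qquad \rho_p\asymp(1+|p|)^{-\alpha}.
\end{equation}

\begin{assump}[Functionals with decay exponent $\beta$]\label{as}
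Let $F(t)=\sum_{q\ge0}F_qt^q$ be real and not affine, with $|F_q|\le C^q/q!$ for some $C$ and all $q\ge1$. Let $s_j$ be positive numbers. The functional $f$ has one of the following forms.

\textbf{(A)} $f=\sum_{j\ge1}s_jF(b_j)$, where $s_j\asymp j^{-\beta}$ and $\beta>1$.

\textbf{(B)} $f=\sum_{j\ge1}s_jb_jb_{j+1}$, where $s_j\asymp j^{-\beta}$ and $\beta>1$.

\textbf{(C)} $f=\int_{(0,1)^D}F(v(x))\,dx$, where $v$ is given by \eqref{eq:v} with $\alpha>D$. Here $\beta=2\alpha/D$.
\end{assump}

The condition on $F$ holds for polynomials of degree at least two and for sines, cosines and exponentials. Membership of $f$ in a Barron space is not required.

\begin{exam}\label{ex:dir}
Let $\alpha=D/2+1+\varepsilon$ with $\varepsilon>0$, as in the gradient energy example of \cite{YX}. Then $\int|\nabla v|^2=\pi^2\sum_{p\ne0}|p|^2\rho_p^2b_p^2$. Ordering the frequencies by length shows that this functional has type (A), with $F(t)=t^2$ and $\beta=1+2\varepsilon/D$.
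\end{exam}

\begin{exam}\label{ex:int}
Let $D=1$ and $\alpha=1+\varepsilon$ with $\varepsilon>0$, again as in \cite{YX}. Then $\int_0^1v^3$ and $\int_0^1\sin v$ have type (C), with $\beta=2+2\varepsilon$.
\end{exam}

\section{Optimal Approximation Rates for Functionals}

The following theorem is our main result. Its proof is in Section \ref{sec:proofs}.

\begin{thm}\label{thm:main}
Let $f$ satisfy Assumption \ref{as}, and let $L\ge1$. The following bounds hold for all $m\ge2$, with constants that depend only on $f$ and $L$.

\textbf{(i)} If $\beta\ne2L+\frac12$, then
\[
E_{m,L}(f)\asymp m^{-\min\{\beta-1/2,\ 2L\}}.
\]

\textbf{(ii)} If $\beta=2L+\frac12$, then $m^{-2L}\lesssim E_{m,L}(f)\lesssim m^{-2L}(\log m)^{2L+1/2}$.

\textbf{(iii)} In all cases, $E_m^{\rm lin}(f)\asymp m^{-(\beta-1/2)}$.
\end{thm}

For the gradient energy of Example \ref{ex:dir}, the optimal exponent is
\[
\min\Big\{\frac12+\frac{2\varepsilon}{D},\ 2L\Big\}.
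\]
It always exceeds $1/2$, but for fixed $\varepsilon$ the gain vanishes as the spatial dimension $D$ grows. For the two functionals of Example \ref{ex:int} the exponent is $\min\{\frac32+2\varepsilon,2L\}$. With one hidden layer, smoother inputs improve the exponent until it reaches $2$, and no further.

Part (iii) identifies how much depth is useful. While $2L<\beta-\frac12$, an extra layer strictly improves the exponent. Once $2L>\beta-\frac12$, ReLU networks have the optimal order among all methods that read $m$ fixed linear measurements of the input. These include networks with any activation function, truncation to $m$ coefficients, and, for type (C), the use of $m$ point values of $v$.

\section{Lower Bounds with Sharp Dependence on the Dimension}

For $\mu>0$, call a function $g$ on a convex set \emph{$\mu$-convex} if it is continuous and $g(x)-\mu|x|^2$ is convex. The lower bounds in Theorem \ref{thm:main} come from a finite-dimensional statement.

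\begin{thm}\label{thm:convex}
Let $d\ge1$, let $Q=[0,1]^d$, and let $g$ be $\mu$-convex on $Q$.

\textbf{(i)} Every network $N$ with widths $m_1,\dots,m_L$ satisfies
\[
\|g-N\|_{L^2(Q)}\ge\frac{\mu\sqrt d}{40000}\prod_{l=1}^L\Big(1+\frac{6m_l}{d}\Big)^{-2}.
\]

\textbf{(ii)} If $A$ is an affine map of rank at most $d/2$ and $h$ is Borel, then $\|g-h\circ A\|_{L^2(Q)}\ge c\mu\sqrt d$, where $c>0$ is absolute.

\textbf{(iii)} If $g(x)=|x|^2$ and each $m_l$ is a positive multiple of $d$, then some network with these widths has error $\sqrt{d/180}\,\prod_l(m_l/d)^{-2}$.
\end{thm}

Parts (i) and (ii) follow in turn from an inequality in which networks do not appear.

\begin{thm}\label{thm:faces}
Let a convex polytope $K\subset\R^d$ be the union of finitely many $d$-dimensional convex polytopes with disjoint interiors, called cells. Let $0\le k\le d/3$ be an integer, and let $M_k$ be the number of distinct $(d-k)$-dimensional faces of the cells. If $g$ is $\mu$-convex on each cell and $X$ is uniform on $K$, then
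\[
\Var g(X)\ge50^{-4}\mu^2(k+1)\Big(\frac{|K|}{M_k}\Big)^{4/d}.
\]
\end{thm}

The case $k=0$ is the count of regions described in the introduction. Taking $k=\lfloor d/3\rfloor$ gains a factor of order $d$ in the variance.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:convex} and \ref{thm:faces}}\label{sec:proofs}

{\bf Outline of the argument:}

\textbf{(i)} If a strongly convex function has small variance on a polytope, then a random point is close to the centroid of some face of codimension $k$. A volume estimate shows that there must be many such faces.

\textbf{(ii)} The faces of a network are determined by the signs of its neurons, so they can be counted.

\textbf{(iii)} With probability bounded below, the input lies on a $d$-dimensional box on which $f$ or $-f$ is $cd^{-\beta}$-convex. The choices $d=1$ and $d\asymp m$ give the two exponents.

\textbf{(iv)} For the upper bound we expand $f$ in powers of linear forms. Each power is replaced by an independent random network with the correct mean, so that squared errors add.

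\subsection{Proof of Theorem \ref{thm:faces} and related lemmas}

\begin{lem}\label{lem:radial}
Let $T$ have density $nt^{n-1}$ on $[0,1]$, where $n\ge1$. If $u:[0,1]\to[0,\infty)$ is convex and $u(0)=0$, then $\Var u(T)\ge(\E u(T))^2/(3n^2)$.
\end{lem}

\begin{proof}
The functions $t$ and $u(t)/t$ are nondecreasing. They are therefore nonnegatively correlated under the law of $T$ reweighted by $T/\E T$. This says that $\E[Tu(T)]\,\E T\ge\E T^2\,\E u(T)$, or equivalently
\[
\Cov(T,u(T))\ge\E u(T)\,\frac{\Var T}{\E T}.
\]
The Cauchy--Schwarz inequality gives $\Var u(T)\ge(\E u(T))^2\Var T/(\E T)^2$. Finally, $\Var T/(\E T)^2=1/(n(n+2))\ge1/(3n^2)$.
\end{proof}

\begin{lem}\label{lem:centroid}
Let $X$ be uniform on a $d$-dimensional convex polytope $P$, let $g$ be $\mu$-convex on $P$, and put $V=\Var g(X)$. For $0\le k\le d/3$, let $\cC$ be the set of centroids of the $(d-k)$-dimensional faces of $P$. Then
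\[
\E\dist(X,\cC)\le6\Big(\frac{d^2V}{(k+1)\mu^2}\Big)^{1/4}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: a random chain of faces.}
Let $G$ be a polytope of dimension $n\ge1$, and let $p\in G$. Choose a facet $G'$ with probability proportional to the $n$-dimensional volume of the cone with apex $p$ and base $G'$. Choose $Y'$ uniformly in $G'$, and independently choose $T$ with density $nt^{n-1}$ on $[0,1]$. The cones tile $G$, so $p+T(Y'-p)$ is uniform on $G$.

We iterate this construction, starting from $G_0=P$ and $A_0=\mathrm{id}$. At step $i=0,\dots,k$, let $p_i$ be the unique minimizer of $g_i=g\circ A_i$ on $G_i$. Choose a facet $G_{i+1}$ of $G_i$ and a variable $T_{i+1}$ as above, with apex $p_i$ and $n=d-i$. Put
\[
A_{i+1}(y)=A_i\big(p_i+T_{i+1}(y-p_i)\big).
\]
The variables $T_i$ are independent, and $A_i$ is a homothety of ratio $r_i=T_1\cdots T_i$. Moreover $A_{i+1}(G_{i+1})\subset A_i(G_i)\subset P$. In particular $g_i$ is defined and $\mu r_i^2$-convex on $G_i$.

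After the last step, choose $Y_{k+1}$ uniformly in $G_{k+1}$, and define backwards
\begin{equation}\label{eq:Y}
Y_i=p_i+T_{i+1}(Y_{i+1}-p_i).
\end{equation}
Let $\cF_i$ be generated by $G_1,T_1,\dots,G_i,T_i$. By backward induction, $Y_i$ is uniform on $G_i$ conditionally on $\cF_i$. We may thus take $X=Y_0$, and then $X=A_i(Y_i)$ for every $i$.

\emph{Step 2: each step contributes variance.}
For $0\le i\le k$, put
\[
\Delta_i=\E[g(X)\mid\cF_i]-g_i(p_i)\ge0,\qquad\delta_i=\E\Delta_i=\E g(X)-\E g_i(p_i).
\]
The number $g_i(p_i)$ is the minimum of $g$ on $A_i(G_i)$, and these sets decrease. Hence $\delta_0\ge\dots\ge\delta_k$.

Condition on $\cF_i$, and consider
\[
u(t)=\E\big[g_i\big(p_i+t(Y_{i+1}-p_i)\big)\bigm|\cF_i\big]-g_i(p_i).
\]
This function is convex and nonnegative, and $u(0)=0$. Since $Y_{i+1}$ and $T_{i+1}$ are conditionally independent, $u(T_{i+1})=\E[g(X)\mid\cF_i,T_{i+1}]-g_i(p_i)$. Its conditional mean is $\Delta_i$. Lemma \ref{lem:radial} gives
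\[
\Var\big(\E[g(X)\mid\cF_{i+1}]\bigm|\cF_i\big)\ge\Var\big(u(T_{i+1})\mid\cF_i\big)\ge\frac{\Delta_i^2}{3d^2}.
\]
Martingale increments are orthogonal, so $3d^2V\ge\sum_{j\le k}\delta_j^2\ge(i+1)\delta_i^2$ for each $i\le k$.

Strong convexity and the minimality of $p_i$ give $g_i(y)-g_i(p_i)\ge\mu r_i^2|y-p_i|^2$ on $G_i$. Writing $R=(3d^2V/\mu^2)^{1/4}$, we conclude that
\begin{equation}\label{eq:close}
\big(\E\,r_i^2|Y_i-p_i|^2\big)^{1/2}\le(\delta_i/\mu)^{1/2}\le R\,(i+1)^{-1/4},\qquad0\le i\le k.
\end{equation}

\emph{Step 3: the points $Y_i$ move slowly.}
We have $r_0=1$. If $k\ge1$, then $d\ge3$ and $d-k\ge2d/3$, and direct integration gives
\begin{align*}
\E r_i^{-2}&=\frac{d(d-1)}{(d-i)(d-i-1)}\le3&&(0\le i\le k),\\
\E(T_{i+1}^{-1}-1)^2&=\frac2{(d-i-1)(d-i-2)}\le\frac9{d^2}&&(0\le i<k).
\end{align*}
By \eqref{eq:Y}, $Y_{i+1}-Y_i=(T_{i+1}^{-1}-1)(Y_i-p_i)$. The Cauchy--Schwarz inequality, the independence of $r_i$ and $T_{i+1}$, and \eqref{eq:close} now yield
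\[
\E|X-Y_k|\le\frac{3\sqrt3\,R}{d}\sum_{i=1}^ki^{-1/4}\le\frac{4\sqrt3\,k^{3/4}}dR\le2.75\,R\,(k+1)^{-1/4}.
\]
The last step uses $d\ge3k$ and $k+1\le2k$ when $k\ge1$, and is trivial when $k=0$.

Let $z$ be the centroid of $G_k$. Given $\cF_k$, it minimizes the mean squared distance to $Y_k$. Thus
\[
\E|Y_k-z|\le\sqrt3\,\big(\E\,r_k^2|Y_k-z|^2\big)^{1/2}\le\sqrt3\,\big(\E\,r_k^2|Y_k-p_k|^2\big)^{1/2}\le\sqrt3\,R\,(k+1)^{-1/4}.
\]
Since $z\in\cC$ and $(2.75+\sqrt3)\,3^{1/4}<6$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:faces}]
Let $\cC$ consist of the centroids of all $M_k$ faces. The volume-weighted average of the variances of $g$ on the cells is at most $\Var g(X)$. Lemma \ref{lem:centroid} and the concavity of $t^{1/4}$ give
\[
\E\dist(X,\cC)\le6\Big(\frac{d^2\Var g(X)}{(k+1)\mu^2}\Big)^{1/4}.
\]
A ball of radius $t$ has volume at most $(2\pi e/d)^{d/2}t^d$. Put $t_0=\sqrt{d/(2\pi e)}\,(|K|/M_k)^{1/d}$. For $t\le t_0$, the event $\dist(X,\cC)\le t$ then has probability at most $(t/t_0)^d\le t/t_0$. Hence $\E\dist(X,\cC)\ge t_0/2$. Comparing the two bounds and using $12\sqrt{2\pi e}<50$ proves the theorem.
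\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

The next lemma extends the usual layer-by-layer count of linear regions (see \cite{Raghu}) to faces of every dimension.

\begin{lem}\label{lem:count}
A network with widths $m_1,\dots,m_L$ is affine on each cell of a subdivision of $Q$ into convex polytopes that have, in total, at most $3^d\prod_l(1+6m_l/d)^d$ distinct nonempty faces.
\end{lem}

\begin{proof}
Let $(z_j)$ list the arguments of all neurons, together with the $2d$ functions $x_i$ and $1-x_i$. For a sign vector $s$ with entries in $\{-,0,+\}$, let $R_s=\{x\in Q:\sign z_j(x)=s_j\text{ for all }j\}$.

Fix $s$ with $R_s\neq\emptyset$. Replace each ReLU by the identity if its sign in $s$ is $+$, and by zero otherwise. This turns each $z_j$ into an affine function $\zeta_j$. If $s'_j\in\{s_j,0\}$ for all $j$, then
\begin{equation}\label{eq:signs}
R_{s'}=\{x:\sign\zeta_j(x)=s_j'\text{ for all }j\}.
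\end{equation}
Indeed, if $x$ belongs to either side, induction over the layers gives $z_j(x)=\zeta_j(x)$ for all $j$.

Taking $s'=s$ shows that $R_s$ is the relative interior of a convex polytope on which the network is affine. We take as cells the closures of the $d$-dimensional sets $R_s$. The relative interior of any face of such a cell is a set of the form on the right of \eqref{eq:signs}, so it equals some $R_{s'}$. It therefore suffices to count the sign vectors that occur.

Let $\Psi(m,d)$ be the largest number of sign vectors of $m$ affine functions on $\R^d$. Add one function to a given family. An old sign vector has at most three extensions. It has more than one only if the new function is nonconstant and the vector occurs on its zero hyperplane. Thus $\Psi(m,d)\le\Psi(m-1,d)+2\Psi(m-1,d-1)$, with $\Psi(0,d)=\Psi(m,0)=1$. It follows that
\[
\Psi(m,d)\le\sum_{i\le d}2^i\binom mi\le(1+6m/d)^d.
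\]
For the last inequality, the sum equals $3^m\le(1+2m/d)^d$ if $m\le d$, and it is at most $(2em/d)^d$ if $m>d$.

The functions $x_i,1-x_i$ have $3^d$ sign vectors on $Q$. Once the signs in the earlier layers are fixed, the arguments in layer $l$ agree with fixed affine functions, and so have at most $\Psi(m_l,d)$ sign vectors. Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
\textbf{(i)} The function $g-N$ is $\mu$-convex on each cell of Lemma \ref{lem:count}. Apply Theorem \ref{thm:faces} with $k=\lfloor d/3\rfloor$. This gives
\[
\|g-N\|_{L^2(Q)}\ge\frac{\mu\sqrt{d/3}}{50^2\cdot9}\prod_l(1+6m_l/d)^{-2},
\]
and $50^2\cdot9\sqrt3<40000$.

\textbf{(ii)} We may assume that $A$ is an orthogonal projection of rank $r\le d/2$. Let $X$ be uniform on $Q$. Given $AX=y$, it is uniform on the polytope $P_y=Q\cap A^{-1}y$, and $AX$ has density $|P_y|$. The set $AQ$ is a sum of $d$ segments of length at most one, so $|AQ|\le\binom dr\le2^{d-1}$ (see the Appendix). Therefore $|P_{AX}|\ge2^{-d}$ with probability at least $1/2$.

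Such a fiber has dimension $n=d-r\ge d/2$. Each of its faces is a section of a face of $Q$, so it has at most $3^d$ nonempty faces. Apply Theorem \ref{thm:faces} in its affine hull, with one cell and $k=\lfloor n/3\rfloor$:
\[
\Var(g(X)\mid AX=y)\ge50^{-4}\mu^2\,\frac n3\,6^{-4d/n}\ge50^{-4}6^{-9}\mu^2d.
\]
Since $h\circ A$ is constant on each fiber, the claim follows.

\textbf{(iii)} We apply the sawtooth construction of Telgarsky and Yarotsky \cite{Telgarsky,Yarotsky} to each coordinate. Let $\eta(t)=t(1-t)$, and let $\eta_n$ be its piecewise linear interpolant at the points $i/n$. Let $S_n$ be piecewise linear with the same nodes and $S_n(i/n)=i\bmod2$. On $[0,1]$ we have $\eta=\eta_n+n^{-2}\eta\circ S_n$. Both $\eta_n$ and $S_n$ are linear combinations of the $n$ neurons $\ReLU(t-i/n)$, $0\le i<n$.

Iterating with $n_l=m_l/d$ gives a network for $|x|^2=\sum_i(x_i-\eta(x_i))$ whose error is, up to sign,
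\[
\Big(\prod_ln_l^{-2}\Big)\sum_{i=1}^d\eta\big(S_{n_L}\circ\dots\circ S_{n_1}(x_i)\big).
\]
Each $S_n$ preserves Lebesgue measure, so the summands are independent with variance $1/180$. Adjusting the output bias removes the mean.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}

\begin{lem}\label{lem:box}
Let $f$ satisfy Assumption \ref{as}. There is $c>0$ such that, for every $d\ge1$, some event of probability at least $c$ has the following property. Conditionally on the event, $b$ has the law of $\Gamma(X)$, where $X$ is uniform on $[0,1]^d$ and $\Gamma$ is an independent random affine map. Only finitely many coordinates of $\Gamma$ are nonconstant, and one of the functions $\pm f\circ\Gamma$ is $cd^{-\beta}$-convex.
\end{lem}

\begin{proof}
We use one elementary fact. Among $\lceil2d/\theta\rceil$ independent events of probability $\theta$, at least $d$ occur with probability at least $1/3$. Indeed, their number has mean $a\ge2d$ and variance at most $a$. By Cantelli's inequality, it is at most $a/2$ with probability at most $a/(a+a^2/4)\le2/3$.

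\textbf{(A)} Choose an interval $I\subset(-\frac12,\frac12)$, of length $\theta$, on which $|F''|\ge2\kappa>0$. Put $J=\lceil2d/\theta\rceil$, and take the event that at least $d$ of $b_1,\dots,b_J$ lie in $I$. Condition on which of them do, and on the values of all coordinates except the first $d$ of these. The $d$ free coordinates are independent and uniform on $I$. After rescaling $I$ to $[0,1]$, one of $\pm f$ is $\mu$-convex in them, with
\begin{equation}\label{eq:mu}
\mu=\kappa\theta^2\min_{j\le J}s_j.
\end{equation}
This is at least a constant times $d^{-\beta}$.

\textbf{(B)} Write $b_{3i-2}=y_i+z_i$ and $b_{3i-1}=y_i-z_i$. The events $\{|y_i|,|z_i|<\frac14\}$ are independent and have probability $\frac12$. On the $i$th event, $y_i$ and $z_i$ are independent and uniform on $(-\frac14,\frac14)$. Take the event that at least $d$ of the first $4d$ occur. Condition as in (A), leaving free the first $d$ corresponding variables $y_i$. All $b_{3i}$ are then fixed, so $f$ equals $\sum s_{3i-2}y_i^2$, summed over the free variables, plus an affine function of them.

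\textbf{(C)} Order the frequencies by length. The $j$th amplitude $\rho_p$ then has order $j^{-\beta/2}$, and the amplitudes are summable. Choose an interval $I\subset(-\rho_0/2,\rho_0/2)$ on which $|F''|\ge2\kappa>0$. Fix a large $J$, and take the event that $\rho_0b_0$ is close to the midpoint of $I$ and the next $J-1$ coordinates are close to zero. Since $|\Phi_p|\le2^{D/2}$, we can arrange that on this event $v(x)\in I$ for all $x$ and all values of the remaining coordinates. The event has positive probability and does not depend on $d$.

Leave the coordinates numbered $J+1,\dots,J+d$ free, and condition on the others. In a direction $\xi$ in the free coordinates, the second derivative of $f$ has a fixed sign and absolute value
\[
\int|F''(v)|\Big(\sum_p\rho_p\xi_p\Phi_p\Big)^2dx\ge2\kappa\sum_p\rho_p^2\xi_p^2\gtrsim d^{-\beta}|\xi|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
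If $N$ is a network, then $N\circ\Gamma$ is a network with the same widths. Lemma \ref{lem:box} and Theorem \ref{thm:convex}(i) give
\[
E_{m,L}(f)\gtrsim d^{1/2-\beta}(1+6m/d)^{-2L}\qquad\text{for every }d\ge1.
\]
The choices $d=1$ and $d=m$ give the lower bounds in (i) and (ii). For (iii), take $d=2m$. The map $(\ell_1,\dots,\ell_m)\circ\Gamma$ is almost surely affine of rank at most $d/2$, so Theorem \ref{thm:convex}(ii) gives $E_m^{\rm lin}(f)\gtrsim m^{1/2-\beta}$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}

The construction combines digit extraction, in the spirit of \cite{BMM}, with random sampling as in \cite{Pisier,Barron,Makovoz}. In this subsection $\E_\omega$ denotes the average over a random network.

A \emph{gate} is a unit with output $z\,\one\{y>0\}$, where $y$ and $z$ are affine functions of finitely many inputs and of the earlier layers. A \emph{gate network} is a finite network of such units in which every $y$ is nonzero for almost every input.

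A gate network with $n$ gates is an $L^2$ limit of ReLU networks of the same depth and size $2n$. To see this, replace each gate by
\[
\ReLU(z+\Lambda y)-\ReLU(\Lambda y).
\]
This expression is bounded by $|z|$, and it equals the gate when $\Lambda|y|>|z|$. By induction over the layers, the outputs are bounded uniformly in $\Lambda$, and for almost every input they are exact once $\Lambda$ is large. Dominated convergence applies. It is therefore enough to construct gate networks.

\begin{lem}\label{lem:power}
Put $\psi(\nu)=\min\{\nu^{-1},\nu^{-4L}\}$. There is $C_0=C_0(L)\ge1$ with the following property. For every normalized linear form $\ell$, integer $q\ge1$ and real $\nu>0$, there is a random gate network $N$ with $L$ layers and expected size at most $\nu$ such that
\[
\E_\omega N=\ell^q\ \text{ almost everywhere},\qquad\E_\omega\|N-\ell^q\|^2\le C_0^q\,q!\,\psi(\nu).
\]
\end{lem}

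\begin{proof}
We may assume $\ell\ne0$. Then $t=\ell(b)$ is bounded and has a density, so finitely many values of $t$ can be ignored. Write $\phi(t)=t^q$. Constants in this proof depend only on $L$.

\emph{Step 1: tangent lines on one interval.}
Fix $k\in\Z$ and an integer $n\ge2$. Put $\chi=\one_{[k,k+1)}$, $h_l=2n^{-l}$ and $h=h_L\le1$. Choose $a$ uniformly in $[k-h,k]$, and let $c_l=c_l(t)$ be the largest point of $a+h_l\Z$ not exceeding $t$. We claim that the vector
\[
Z_l=\chi(t)\,\big(c_l^i,\ t\,c_l^i\big)_{0\le i\le q}
\]
is a linear function of the first $l$ layers of a gate network with $O(qn)$ gates per layer.

The vector $Z_1$ is piecewise affine in $t$, vanishes for $t<k$, and has at most $n+2$ breakpoints. It is therefore a combination of the gates $\one\{t>\tau\}$ and $t\one\{t>\tau\}$ at these breakpoints $\tau$.

Next, $c_{l+1}=c_l+jh_{l+1}$, where $j$ is the number of $i\in\{1,\dots,n-1\}$ with $t-c_l>ih_{l+1}$. By the binomial theorem, $Z_{l+1}=B_jZ_l$ for matrices $B_j$ that do not depend on $t$, with $B_0$ the identity. Hence
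\[
Z_{l+1}=Z_l+\sum_{i=1}^{n-1}(B_i-B_{i-1})\,Z_l\,\one\{t-\chi c_l-ih_{l+1}>0\}.
\]
Both sides vanish when $\chi=0$. Since $\chi c_l$ is a component of $Z_l$, this formula needs one new layer of $2(q+1)(n-1)$ gates. Each threshold argument vanishes at only finitely many $t$. This proves the claim.

In particular, the network computes $H=\chi\,[\phi(c_L)+\phi'(c_L)(t-c_L)]$, which is a linear function of $Z_L$.

\emph{Step 2: removing the bias.}
For fixed $t$, the offset $t-c_L$ is uniform on $[0,h)$. Thus $\E_\omega H=\chi\,(\phi-r)$, where
\[
r(t)=\frac1h\int_0^h\big[\phi(t)-\phi(t-u)-u\phi'(t-u)\big]\,du.
\]
The number $W_k=q^3(|k|+1)^q$ bounds $\phi$ and its first three derivatives on $[k-1,k+1]$. By Taylor's theorem, $|H-\phi|$, $|r|$ and $|r'|$ are at most $h^2W_k$ on $[k,k+1)$.

Choose $\tau$ uniformly in $[k,k+1]$, and add $\chi(t)[r(k)+r'(\tau)\one\{t>\tau\}]$ to $H$. This term costs three gates and has mean $\chi r$. We obtain a network $N_{k,n}$ with $O(qn)$ gates such that
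\[
\E_\omega N_{k,n}=\chi\phi,\qquad|N_{k,n}-\chi\phi|\le12\,n^{-2L}W_k\,\chi.
\]

\emph{Step 3: distributing the budget.}
For a real $x\ge2$, use $N_{k,\lceil x\rceil}$. For $0<x<2$, use $(2/x)N_{k,2}$ with probability $x/2$, and the empty network otherwise. In both cases the mean is $\chi\phi$, the expected size is at most $C_1qx$ with $C_1\ge1$, and the pointwise variance is at most $C\psi(x)W_k^2\chi$.

Let $N$ be the sum of these networks over the finitely many intervals that meet the range of $\ell$, with
\[
x=x_k=\frac{\nu}{3C_1q(1+|k|)^2}.
\]
Its expected size is at most $\nu$, because $\sum_k(1+|k|)^{-2}<3$. The summands have disjoint supports, and $\psi(\nu/y)\le y^{4L}\psi(\nu)$ for $y\ge1$. Therefore
\[
\E_\omega\|N-\ell^q\|^2\le Cq^{4L+6}\,\psi(\nu)\;\E(|\ell(b)|+2)^{2q+8L}.
\]
By Hoeffding's inequality, $\E\,\ell(b)^{2j}\le j!$ for all $j\ge1$ (see the Appendix). Also $(q+4L)!\le2^{q+4L}q!\,(4L)!$. The right side is thus at most $C_0^q\,q!\,\psi(\nu)$.
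\end{proof}

\begin{lem}\label{lem:expand}
Let $f$ satisfy Assumption \ref{as}. There are normalized linear forms $\ell_j$, integers $q_j\ge1$ and real numbers $\lambda_j$ such that
\[
f=\lambda_0+\sum_{j\ge1}\lambda_j\ell_j^{q_j},\qquad a_j:=|\lambda_j|\,\big(C_0^{q_j}q_j!\big)^{1/2}\lesssim j^{-\beta}.
\]
The series converges absolutely in $L^2$.
\end{lem}

\begin{proof}
Call $a_j$ the \emph{weight} of a term. It suffices to find an expansion in which, for every $\tau>0$, at most $C\tau^{-1/\beta}$ terms have weight greater than $\tau$. Sorting by weight then gives $a_j\lesssim j^{-\beta}$. Since $\|\lambda_j\ell_j^{q_j}\|\le a_j$ and $\beta>1$, the series converges absolutely and may be rearranged. Below, $C$ depends only on $f$ and $L$, and $\gamma_q=C^q/\sqrt{q!}$.

\textbf{(A)} Use the terms $s_jF_qb_j^q$. Their weights are at most $\gamma_qj^{-\beta}$. At most $\tau^{-1/\beta}\sum_q\gamma_q^{1/\beta}$ of them exceed $\tau$, and this sum converges.

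\textbf{(B)} Use $b_jb_{j+1}=\big(\frac{b_j+b_{j+1}}2\big)^2-\big(\frac{b_j-b_{j+1}}2\big)^2$.

\textbf{(C)} We use a dyadic frequency decomposition. Let $u_0=\rho_0b_0$, and for $n\ge1$ let $u_n$ be the part of \eqref{eq:v} with $2^{n-1}\le|p|_\infty<2^n$. Put $\sigma=\alpha-D/2>0$. For each $x$, the value $u_n(x)$ is $C2^{-\sigma n}$ times a normalized linear form.

The term $F_1\int v=F_1\rho_0b_0$ already has the required form. Since $\sum_p\rho_p<\infty$, the terms of higher degree form the absolutely and uniformly convergent series
\[
\sum_{q\ge2}F_q\sum_{n_1,\dots,n_q\ge0}\int u_{n_1}\cdots u_{n_q}\,dx.
\]
Fix $(n_1,\dots,n_q)$. Let $n\ge n'$ be its two largest entries, and let $\Sigma$ be the sum of the others. After a factor $u_n$ is removed, the product contains only frequencies with $|p|_\infty<q2^{n'}$. By orthogonality, the integral vanishes unless
\begin{equation}\label{eq:near}
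2^{n-n'}\le2q.
\end{equation}

The midpoint rule with $M$ nodes integrates $\cos\pi jx$ exactly over $(0,1)$ for $0\le j<2M$. Hence the integral equals the average of the integrand over a grid of $(q2^n)^D$ points. At each point, apply the polarization identity
\[
z_1\cdots z_q=\frac{q^q}{2^qq!}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\Big(\frac1q\sum_i\epsilon_iz_i\Big)^q
\]
to the $q$ normalized forms. The averages in parentheses are again normalized, and $q^q/q!\le e^q$. We obtain at most $C^q2^{Dn}$ terms, with coefficients bounded by
\[
C^q|F_q|\,2^{-Dn}\,2^{-\sigma(n+n'+\Sigma)}.
\]
By \eqref{eq:near} and $D+2\sigma=D\beta$, their weights are at most $\gamma_q2^{-D\beta n-\sigma\Sigma}$, after enlarging $C$.

Such a weight can exceed $\tau$ only if $2^{Dn}<(\gamma_q2^{-\sigma\Sigma}/\tau)^{1/\beta}$. There are at most $q^2$ choices for the positions of $n$ and $n'$, and at most $2q$ choices for $n-n'$. Sum the geometric series in $n$, and then sum over the other $q-2$ entries. The number of weights above $\tau$ is at most
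\[
\tau^{-1/\beta}\sum_{q\ge2}4q^3C^q\,\gamma_q^{1/\beta}\,\big(1-2^{-\sigma/\beta}\big)^{-(q-2)}.
\]
The series converges because of the factor $(q!)^{-1/(2\beta)}$ in $\gamma_q^{1/\beta}$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Truncate the series of Lemma \ref{lem:expand} to a finite sum $\tilde f$ with $\|f-\tilde f\|\le m^{-2L}$. Put $\gamma=2\beta/(4L+1)$ and $S=\sum_{j\le m}j^{-\gamma}$, and assign the budgets
\[
\nu_j=\frac{m\,j^{-\gamma}}S\quad(j\le m),\qquad\nu_j=(m/j)^\beta\quad(j>m).
\]
Their sum is at most $m+m/(\beta-1)$. Let $N_j$ be independent networks given by Lemma \ref{lem:power} for $\ell_j^{q_j}$ with budget $\nu_j$. Put $N=\lambda_0+\sum_j\lambda_jN_j$, summed over the terms of $\tilde f$. The errors are independent and centered, so
\begin{align*}
\E_\omega\|N-\tilde f\|^2\le\sum_ja_j^2\psi(\nu_j)
&\lesssim\sum_{j\le m}j^{-2\beta}\nu_j^{-4L}+\sum_{j>m}j^{-2\beta}\nu_j^{-1}\\
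&\lesssim m^{-4L}S^{4L+1}+m^{1-2\beta}.
\end{align*}
The sum $S$ has order $m^{1-\gamma}$, $\log m$ or $1$, according as $\beta$ is less than, equal to or greater than $2L+\frac12$. The last line then has order $m^{1-2\beta}$, $m^{-4L}(\log m)^{4L+1}$ or $m^{-4L}$, respectively.

By Markov's inequality, some realization has both its size and its squared error at most three times their expectations. Convert it into ReLU networks of size $O(m)$ and rescale $m$ by a constant. This proves the upper bounds in (i) and (ii), with small $m$ absorbed in the constants. For (iii), choose $L$ with $2L>\beta-\frac12$ and use \eqref{eq:lin}.
\end{proof}

\section{Applications to Barron Spaces, Network Size and Polytopes}

\subsection{The exponent on the Barron spectral spaces}

For a functional with Fourier series $\sum_{\mathbf k}a_{\mathbf k}e^{2\pi i\mathbf k\cdot b}$, the norm of \cite{YX} is $\|f\|_{\mathcal B_s}=\sum_{\mathbf k}(1+(2\pi)^s|\mathbf k|_1^s)|a_{\mathbf k}|$.

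\begin{cor}\label{cor:barron}
There is an absolute constant $c>0$ such that, for all $s\ge0$ and $m\ge1$,
\[
\sup_{\|f\|_{\mathcal B_s}\le1}E_m^{\rm lin}(f)\ge\frac{c}{1+(2\pi)^s}\,m^{-1/2}.
\]
\end{cor}

\begin{proof}
Follow case (A) of Lemma \ref{lem:box} with $F(t)=\cos2\pi t$, $d=2m$ and $J=\lceil4m/\theta\rceil$. Take $f=J^{-1}\sum_{j\le J}\cos2\pi b_j$, whose norm is $1+(2\pi)^s$. Equation \eqref{eq:mu} gives $\mu\gtrsim1/m$ on an event of probability at least $1/3$. Now apply Theorem \ref{thm:convex}(ii).
\end{proof}

Thus the exponent in \eqref{eq:YX} cannot be raised by taking a larger $s$, more layers, another activation function, or the weaker $L^2$ norm. Fixed functionals come arbitrarily close to it. The functional $\sum_jj^{-\beta}\cos2\pi b_j$ lies in every $\mathcal B_s$, and its optimal exponent tends to $1/2$ as $\beta\downarrow1$.

\subsection{The number of neurons needed for the squared norm}

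\begin{cor}\label{cor:square}
Suppose that $R=\sqrt d/\varepsilon\ge40000^2$ and $1\le L\le\log R$. The least size of a network with $L$ hidden layers that approximates $|x|^2$ within $\varepsilon$ in $L^2([0,1]^d)$ is
\[
\Theta\big(d\,L\,R^{1/(2L)}\big).
\]
With no restriction on the depth, the least size is $\Theta(d\log R)$. All implied constants are absolute.
\end{cor}

\begin{proof}
Put $R'=R/40000\ge\sqrt R$. By Theorem \ref{thm:convex}(i) and the inequality of arithmetic and geometric means, the size $m$ satisfies
\[
R'\le\Big(1+\frac{6m}{Ld}\Big)^{2L}\le e^{12m/d}.
\]
This gives $m\gtrsim d\log R$ at every depth. If $L\le\log R$, then $(R')^{1/(2L)}\ge e^{1/4}$, and so $m\ge\frac{Ld}6\big((R')^{1/(2L)}-1\big)\gtrsim dLR^{1/(2L)}$. For the upper bounds, use Theorem \ref{thm:convex}(iii) with $m_l=d\lceil R^{1/(2L)}\rceil$, taking $L=\lfloor\log R\rfloor$ when the depth is free.
\end{proof}

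\subsection{The variance of polytopes with few facets}

\begin{cor}\label{cor:RV}
Let $X$ be uniform on a $d$-dimensional convex polytope $P\subset\R^d$ with $M$ facets. Then, with an absolute constant $c>0$,
\[
\Var|X|^2\ge c\,|P|^{4/d}\,\frac d{\log(eM/d)}.
\]
\end{cor}

\begin{proof}
Put $\Lambda=\log(eM/d)\ge1$, $x=d/(3\Lambda)$ and $k=\lfloor x\rfloor$. Every face of codimension $k$ is an intersection of $k$ facets. Hence
\[
M_k\le\binom Mk\le(eM/x)^x=e^{x(\Lambda+\log(3\Lambda))}\le e^d.
\]
Apply Theorem \ref{thm:faces} with one cell, and use $k+1\ge x$.
\end{proof}

Compared with \cite[Theorem 6]{RV}, no bound on the radius of $P$ is needed. For $M\le d^a$, the factor $e^{-O(a)}$ there becomes a factor of order $1/a$. For $M=O(d)$ the logarithm disappears, and the cube shows that the resulting bound has the optimal order.

\section{Conclusions and discussion}

The rate $m^{-1/2}$ cannot be improved on the unit balls of the Barron spectral spaces of functionals. For the functionals of Assumption \ref{as} it can be improved in $L^2$, and the optimal exponent is $\min\{\beta-\frac12,2L\}$. The first term comes from the number of directions that the network can observe, and the second from the resolution that $L$ layers can reach in one direction. Both lower bounds follow from one inequality on the faces of a subdivision.

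At $\beta=2L+\frac12$ we have determined the exponent but not the power of the logarithm. The upper bounds concern the $L^2$ norm, count neurons rather than nonzero weights, and use weights with no prescribed bound. The lower bounds remain valid in every stronger norm and under any restriction on the weights.

\appendix
\section{Classical Facts Used in the Proofs}

\textbf{Cantelli's inequality.} If $Z$ has variance $V$ and $t>0$, then $\mathbf P(Z\le\E Z-t)\le V/(V+t^2)$.

\textbf{Hoeffding's inequality.} A normalized linear form satisfies $\mathbf P(|\ell(b)|>t)\le2e^{-2t^2}$. Integration gives $\E\,\ell(b)^{2j}\le2^{1-j}j!\le j!$ for every integer $j\ge1$.

\textbf{Volume of a zonotope.} For $w_1,\dots,w_d\in\R^r$, the sum of the segments $[0,w_i]$ has volume $\sum_{|I|=r}|\det(w_i)_{i\in I}|$. If all $|w_i|\le1$, Hadamard's inequality bounds this by $\binom dr$.

\end{document}
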